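# When Is the Kullback-Leibler Property Enough for Weak Consistency in Markov Models?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For i.i.d. data, the Kullback-Leibler property of a prior implies weak posterior consistency. We ask when it does so for the transition density of an ergodic Markov process, in the integrated weak topology of Ghosal and Tang (2006). In general it does not. Given any transition density $g$ on $[0,1]$, a single prior has the property at every positive Hölder continuous transition density, and its posterior converges to $g$ under each of them. For the model in which the conditional densities range over a closed convex set $\mathcal C$, the implication holds if and only if the setwise and $L_1$ topologies coincide on $\mathcal C$. No regularity in the conditioning variable is needed. For stationary reversible processes it suffices that setwise convergence in $\mathcal C$ entail contiguity, and this is also necessary when $\mathcal C$ is uniformly integrable.

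*AMS subject classification.* Primary 62G20, 62M05.

*Keywords and phrases.* Contiguity, Kullback-Leibler property, Markov process, posterior consistency, reversibility, transition density.

## 1 Introduction

Let $X_0,X_1,\ldots$ be a Markov process on a Polish space $S$, with initial density $q$ and transition density $f(y|x)$ relative to a $\sigma$-finite Borel measure $\nu$. We call the densities $f(\cdot|x)$ the *rows* of $f$. Put $p_\theta^n(x_0,\ldots,x_n)=q(x_0)\prod_{i=1}^n f(x_i|x_{i-1})$, where $\theta=(q,f)$, and assume joint measurability in $\theta$ and the states. A prior $\Pi$ leads to the posterior

$$\Pi_n(B)=\frac{\int_B p_\theta^n(X_0,\ldots,X_n)\,d\Pi(\theta)}{\int p_\theta^n(X_0,\ldots,X_n)\,d\Pi(\theta)}. \tag{1.1}$$

This covers a known initial density, which cancels, and the stationary likelihood. It also covers a fixed starting point $x_0$, on shifting time by one step and taking $q=f(\cdot|x_0)$.

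The true parameter is $(q_0,f_0)$, and "a.s." refers to its law. Throughout, $f_0$ has a stationary density $\pi_0$ under which the process is ergodic, and $q_0\ll\pi_0$. Unless stated otherwise, the other transition densities need not be recurrent or mixing. Let

$$K(f)=\iint \pi_0(x)f_0(y|x)\log\frac{f_0(y|x)}{f(y|x)}\,d\nu(y)\,d\nu(x).$$

The prior has the *Kullback-Leibler property* if $\Pi(K(f)<\epsilon,\ q_0\ll q)>0$ for all $\epsilon>0$. The posterior is *weakly consistent* if, for every bounded continuous $\psi$ and every $\epsilon>0$,

$$\Pi_n\Big(\Big|\iint\psi(y)\{f(y|x)-f_0(y|x)\}\,\pi_0(x)\,d\nu(y)\,d\nu(x)\Big|>\epsilon\Big)\to0\quad\text{a.s.} \tag{1.2}$$

This is consistency in the $\pi_0$-integrated weak topology of Ghosal and Tang (2006).

For i.i.d. observations, the Kullback-Leibler property alone gives weak consistency (Schwartz, 1965). It also gives the analogue of (1.2) in regression with i.i.d. covariates, by Schwartz's theorem for the pairs. For Markov processes, Ghosal and Tang (2006, Example 3.1) proved (1.2) when the model is compact in the sup-Hellinger metric. Their Example 3.2 avoids compactness by replacing $\pi_0$ with the empirical distribution, but it controls only the intersection of the resulting random sets. We ask what compactness was needed for, and in which models it can be dispensed with.

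Later results also restrict the dependence of $f(y|x)$ on $x$. Tang and Ghosal (2007), van der Meulen and van Zanten (2013), Gugushvili and Spreij (2014) and Koskela et al. (2019) obtain consistency of transition operators from equicontinuity in $x$. Ghosal and van der Vaart (2007) and Xing (2008) obtain Hellinger rates from two-sided bounds on $f$ and entropy conditions. Antoniano-Villalobos and Walker (2015) and Chae and Walker (2019) give sufficient conditions for other neighborhoods and for particular mixture priors. We know of no earlier counterexample to (1.2) under the Kullback-Leibler property, and of no necessary and sufficient condition on the model.

In this article we show that the random neighborhoods need only the Kullback-Leibler property (Theorem 2.1), whereas (1.2) can fail at many true densities at once (Theorem 2.2). For models defined by a closed convex set of rows, what matters is the dependence on $y$. *Weak* consistency holds for all priors with the Kullback-Leibler property exactly when *strong* consistency holds for i.i.d. sampling from that set (Theorem 2.3). For stationary reversible models, a contiguity condition takes the place of this requirement. It gives consistency in a finer topology, and it is necessary for uniformly integrable sets of rows (Theorem 2.4). The counterexamples use artificial priors, and we do not study rates.

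Several tools are borrowed. Hiding mass on a finely scattered set is the device of Barron et al. (1999) for Hellinger inconsistency; their prior targets a single true density (see Bariletto and Walker, 2025). The use of setwise topologies on product spaces goes back to Le Cam and Schwartz (1960). The argument for reversible processes is suggested by the forward and backward martingales of Lyons and Zheng (1988), and by the work of Burke and Rosenblatt (1958) on Markovian functions of reversible chains.

## 2 Main Results

We identify a density $c$ with its measure, writing $c(B)$ and $ch=\int hc\,d\nu$ for a set $B$ and a bounded function $h$. The $L_1$ norm is $\|\cdot\|$. Put

$$P_f\psi(x)=\int\psi(x,y)f(y|x)\,d\nu(y),\qquad P_0=P_{f_0},$$

where a function of one variable is read as a function of $y$. Let

$$\mathbb P_n=n^{-1}\sum_{i<n}\delta_{X_i},\qquad m_n=n^{-1}\sum_{i<n}f(\cdot|X_i).$$

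Thus $m_n$ depends on $f$, and $m_nh=\mathbb P_nP_fh$. We write $p_*^n$ and $\mathrm E_*$ for the density and expectation under $(\pi_0,f_0)$.

The *setwise topology* on $L_1(\nu^k)$ is generated by the integrals against bounded measurable functions. We use the following standard facts (Dunford and Schwartz, 1958). A convex set has the same setwise and norm closures. For finite $\nu$, a set is relatively setwise compact, equivalently relatively sequentially compact, if and only if it is bounded and uniformly integrable; the setwise topology on such a set is metrizable. Since $\nu$ may be replaced by an equivalent probability measure, we take it to be one in general arguments.

Let $R_n(\theta)$ be the likelihood ratio of $\theta$ to the true parameter. The true law is absolutely continuous with respect to the stationary one, so the ergodic theorem applies to it. In particular, $n^{-1}\log R_n(\theta)\to-K(f)$ a.s. when $q_0\ll q$. Under the Kullback-Leibler property, Fubini's theorem and Fatou's lemma then give the usual bound

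$$e^{n\beta}\int R_n\,d\Pi\to\infty\quad\text{a.s. for every }\beta>0. \tag{2.1}$$

For functions of $(\theta,X_0,\ldots,X_n)$, write $Z_n\simeq Z_n'$ if, for every $\epsilon>0$, $\Pi_n(|Z_n-Z_n'|>\epsilon)\to0$ exponentially fast a.s.

**Lemma 2.1.** *Assume the Kullback-Leibler property.*

(i) *If $\sup_\theta\Pr_\theta(|Z_n|>\epsilon)$ decays exponentially for every $\epsilon>0$, then $Z_n\simeq0$.*

(ii) *If $h_\theta(x)$ is jointly measurable and uniformly bounded, then $m_nh_\theta\simeq\mathbb P_nh_\theta$.*

(iii) *If $\phi$ is bounded and measurable on $S^{k+1}$, $k\ge1$, and $\phi_f(x)=\mathrm E_f(\phi(X_0,\ldots,X_k)|X_0=x)$, then $\mathbb P_n\phi_f\simeq\mathrm E_*\phi$.*

*Proof.* The true expectation of $\int 1\{|Z_n|>\epsilon\}R_n\,d\Pi$ is at most $\sup_\theta\Pr_\theta(|Z_n|>\epsilon)$. Markov's inequality, the Borel-Cantelli lemma and (2.1) give (i).

Under $\Pr_\theta$, the variables $h_\theta(X_{i+1})-P_fh_\theta(X_i)$ are bounded martingale differences. Azuma's inequality and (i) give (ii).

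The variables $\phi(X_i,\ldots,X_{i+k})-\phi_f(X_i)$ are likewise martingale differences when $i$ runs through one residue class modulo $k$. Hence $\mathbb P_n\phi_f\simeq n^{-1}\sum_{i\le n-k}\phi(X_i,\ldots,X_{i+k})$, and the last average tends to $\mathrm E_*\phi$ a.s. □

Taking $h_\theta$ free of $\theta$ in (ii), we obtain, for every setwise neighborhood $W$ of $\pi_0$,

$$\Pi_n(m_n\notin W)\to0\quad\text{exponentially fast a.s.} \tag{2.2}$$

The next lemma produces inconsistent priors.

**Lemma 2.2.** *Let $B$ be a set of parameters and $\gamma>0$. Suppose that, for every $n$, $\gamma p_*^n$ is in the setwise closure of $\{u:0\le u\le p_\theta^n\text{ for some }\theta\in B\}$. Let $\theta_j=(q_j,f_j)$ satisfy $q_0\ll q_j$ and $0<K(f_j)\to0$. Then some discrete prior on $B\cup\{\theta_j\}$ has the Kullback-Leibler property and satisfies $\Pi_n(B)\to1$ a.s.*

*Proof.* Passing to convex hulls, we find a finitely supported probability $\Lambda_n$ on $B$ and a function $u_n\le\int p_\theta^n\,d\Lambda_n$ with $\|u_n-\gamma p_*^n\|\le2^{-n}$. The stationary probability of $\{u_n<\gamma p_*^n/2\}$ is at most $2^{1-n}/\gamma$. Therefore, a.s. for all large $n$,

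$$\int R_n\,d\Lambda_n\ge\frac{\gamma\,\pi_0(X_0)}{2\,q_0(X_0)}>0.$$

Since $K(f_j)>0$, the variable $V_j=\sup_n n^3R_n(\theta_j)$ is finite a.s. Choose $0<w_j\le2^{-j}$ with $\Pr(w_jV_j>2^{-j})\le2^{-j}$, so that $\sum_jw_jV_j<\infty$ a.s. Take $\Pi$ proportional to $\sum_n n^{-2}\Lambda_n+\sum_jw_j\delta_{\theta_j}$. The first sum contributes at least a positive multiple of $n^{-2}$ to the integrated likelihood ratio, and the second contributes $O(n^{-3})$. □

When the truth is i.i.d. with density $p$, we take the rows of $f_j$ to be $(1-1/j)p+b/j$, $j\ge2$, for a density $b\ne p$. We take $q_j$ to be either this density or $p$.

Say that a set $A$ of transition densities *imitates* $f_0$ if, for every $k\ge1$, $p_*^k$ is in the setwise closure of $\{p^k_{(m,f)}:f\in A,\ m\text{ any density}\}$.

**Theorem 2.1.** (a) *Under the Kullback-Leibler property, $\mathbb P_n(P_f\psi-P_0\psi)\simeq0$ for every bounded measurable $\psi(x,y)$.*

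(b) *Let $A$ be measurable. If $A$ does not imitate $f_0$, then $\Pi_n(f\in A)\to0$ exponentially fast a.s. for every prior with the Kullback-Leibler property. If it does, and $\nu$ is not concentrated at one point, then some prior on pairs $(q,f)$ has the property and satisfies $\Pi_n(f\in A)\to1$ a.s.*

**Remark 2.1.** Part (a) gives $\Pi_n(B_n)\to0$ for the random sets $B_n$ of Ghosal and Tang (2006, Example 3.2), the conclusion that their method did not reach. Part (b) identifies the obstacle to (1.2). The posterior selects transition densities that behave correctly from *some* initial density, and that density may be nearly singular to $\pi_0$. The converse in (b) lets the prior choose $q$, but the next two theorems do not need this freedom.

*Proof of Theorem 2.1.* Part (a) is Lemma 2.1(iii) with $k=1$, together with $\mathbb P_nP_0\psi\to\mathrm E_*\psi$ a.s.

If $A$ does not imitate $f_0$, there are $\epsilon>0$, $k$ and bounded functions $\phi^1,\ldots,\phi^r$ on $S^{k+1}$ such that $\max_l|m\phi^l_f-\mathrm E_*\phi^l|>\epsilon$ for all $f\in A$ and all densities $m$. But Lemma 2.1 gives $m_n\phi^l_f\simeq\mathbb P_n\phi^l_f\simeq\mathrm E_*\phi^l$, which proves the first assertion of (b).

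For the second, choose a density $b$ that differs from $f_0(\cdot|x)$ on a set of $x$ of positive $\pi_0$-measure. Apply Lemma 2.2 with $\gamma=1$, $B=\{(m,f):f\in A\}$ and $\theta_j=(q_0,(1-1/j)f_0+b/j)$. □

**Theorem 2.2.** *Let $S=[0,1]$ with Lebesgue measure $\nu$, let the initial density be known, and let $g$ be any transition density. There is a prior on $f$ such that, for every transition density $f_0$ that is positive and Hölder continuous on $[0,1]^2$, the Kullback-Leibler property holds and*

$$\Pi_n\big(\nu\{x:f(\cdot|x)\ne g(\cdot|x)\}>\epsilon\big)\to0\quad\text{a.s. for every }\epsilon>0.$$

**Remark 2.2.** The posterior thus converges to $g$ in the $\pi_0$-integrated $L_1$ distance, and (1.2) fails unless $\pi_0$ happens to be stationary for $g$. Nevertheless the predictive densities are consistent in the Cesàro sense, by Corollary 2.1 of Ghosal and Tang (2006).

*Proof of Theorem 2.2.* For integers $L\ge1$, let $\mathcal H_L$ consist of the transition densities with $L^{-1}\le f\le L$ and

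$$|f(y|x)-f(y'|x')|\le L\max(|x-x'|,|y-y'|)^{1/L}.$$

These sets increase, are compact in the supremum norm, and exhaust the true densities under consideration.

List as $f_1,f_2,\ldots$ the nonconstant transition densities that take positive rational values on the squares of some dyadic grid. Arrange the list, with repetitions if necessary, so that $f_j$ is constant on the dyadic squares of side $2^{-j}$. Every member of $\mathcal H_L$ is a uniform limit of the $f_j$, but none equals an $f_j$ almost everywhere. Put

$$G_n=\sum_{j\le n}2^{-j}R_n(f_j).$$

*Step 1: weights for the $f_j$.* Fix $L$ and $\beta>0$. By compactness there is $J$ such that each $f_0\in\mathcal H_L$ satisfies $f_j\ge e^{-\beta}f_0$ for some $j\le J$. Hence

$$G_n\ge2^{-J}e^{-n\beta}\qquad(n\ge J). \tag{2.3}$$

Now fix $j$. By compactness again, $\kappa=\inf_{f_0\in\mathcal H_L}\iint(\sqrt{f_j}-\sqrt{f_0})^2>0$. Let $\alpha(y)=\int\sqrt{f_j(z|y)f_0(z|y)}\,dz\le1$. The Cauchy-Schwarz inequality and $f_0\ge1/L$ give

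$$\mathrm E\Big[\sqrt{R_{i+2}(f_j)/R_i(f_j)}\,\Big|\,X_0,\ldots,X_i\Big]\le\Big(\int f_0(y|X_i)\alpha(y)^2\,dy\Big)^{1/2}\le\Big(1-\frac{\kappa}{2L}\Big)^{1/2}.$$

Taking $\beta$ small in (2.3), we see that the event $E_{jn}=\{R_n(f_j)>n^{-4}G_n\}$ has exponentially small probability in $n$, uniformly over $f_0\in\mathcal H_L$ and initial laws.

Choose $N_j\ge j$ such that $\sum_{n\ge N_j}\Pr(E_{jn})\le2^{-j}$ for all $f_0\in\mathcal H_j$, and put $w_j=2^{-j}N_j^{-4}$. For $f_0$ in any $\mathcal H_L$, a.s. only finitely many of the events $E_{jn}$ with $n\ge N_j$ occur. We claim that, a.s. for all large $n$,

$$\sum_jw_jR_n(f_j)\le3n^{-4}G_n. \tag{2.4}$$

The terms with $N_j\le n$ contribute at most $n^{-4}G_n$, by what was just shown. So do those with $j\le n<N_j$, for which $w_j\le2^{-j}n^{-4}$. The terms with $j>n$ have total mean at most $2^{-n}$. Their sum is therefore eventually below $(2/3)^n$, which is below $n^{-4}G_n$ by (2.3).

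*Step 2: hidden copies of the $f_j$.* For $k\ge2$, cut each dyadic interval of length $2^{-k}$ into $k$ equal parts and select one part uniformly, independently for different intervals. Let $D$ be the union of the selected parts, so that $\nu(D)=1/k$. For $j\le k$, define

$$f_{j,D}(y|x)=\begin{cases}k\,1_D(y)f_j(y|x),&x\in D,\\ g(y|x),&x\notin D.\end{cases}$$

This is a transition density. Let $\Lambda_{jk}$ be its law, and take

$$\Pi\ \propto\ \sum_jw_j\delta_{f_j}+\sum_{k\ge2}k^{-2}\sum_{j\le k}2^{-j}\Lambda_{jk}.$$

The first sum provides the Kullback-Leibler property.

The probability that two of $X_0,\ldots,X_n$ share a dyadic interval of length $2^{-n}$ is at most $(n+1)^2L2^{-n}$. So a.s. this does not happen for large $n$. Then, for $k=n$, the set $D$ contains all the observations with probability $n^{-(n+1)}$, and $\int R_n\,d\Lambda_{jn}\ge n^{-1}R_n(f_j)$. The second part of the prior therefore contributes at least $n^{-3}G_n$. By (2.4), the posterior mass of the first part tends to zero.

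For fixed $k$ there are finitely many $f_{j,D}$. Each has likelihood zero once the process has moved from $D$ to $D^c$, which happens a.s. The posterior thus escapes to $k=\infty$, and $f_{j,D}$ agrees with $g$ outside a set of rows of measure $1/k$. □

We now characterize the sets of rows for which no such example exists. For a set $\mathcal C$ of densities, let $\mathcal F(\mathcal C)$ consist of all transition densities whose rows belong to $\mathcal C$. Their dependence on $x$ is only required to be measurable.

**Theorem 2.3.** *Let $\mathcal C$ be an $L_1$-closed convex set of densities. The following are equivalent.*

(i) *For every true $f_0\in\mathcal F(\mathcal C)$, every prior with $f\in\mathcal F(\mathcal C)$ and the Kullback-Leibler property is weakly consistent.*

(ii) *For i.i.d. sampling from any $p\in\mathcal C$, every prior on $\mathcal C$ with the Kullback-Leibler property is $L_1$-consistent.*

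(iii) *The setwise and $L_1$ topologies coincide on $\mathcal C$.*

*Under* (iii), *the priors in* (i) *satisfy $\pi_0(P_f\psi-P_0\psi)\simeq0$ for every bounded measurable $\psi(x,y)$. If* (iii) *fails, then* (i) *fails at an i.i.d. truth, both with a known initial density and with the stationary likelihood.*

**Remark 2.3.** If $\mathcal C$ is uniformly integrable, it is setwise compact, and (iii) says that it is $L_1$-compact. Even then, $\mathcal F(\mathcal C)$ is in general far from compact.

The necessity of (iii) needs a lemma. Say that a net of tuples $(u_1,\ldots,u_r)$ in $L_1(\nu)$ converges *multiplicatively* if every tensor product $u_{i_1}\otimes\cdots\otimes u_{i_k}$ converges setwise to the product of the limits. This property is preserved when we adjoin fixed integrable functions, or linear combinations of the coordinates with fixed bounded functions as coefficients. For *sequences* it follows from setwise convergence of each coordinate, since the products are uniformly integrable and converge on rectangles.

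**Lemma 2.3.** *Let $\mathcal C$ be a convex set of densities. Suppose that $p\in\mathcal C$ is in the setwise closure of $\mathcal C_0=\{c\in\mathcal C:\|c-p\|>\eta_0\}$ for some $\eta_0>0$. Then there is a net of pairs $(c,t)$, with $c\in\mathcal C$ and $t$ an indicator function, such that $(c,ct,pt)$ converges multiplicatively to some $(p,\sigma,\tau)$ with $0\le\sigma\le p$ and $\int(\sigma-\tau)\,d\nu>0$.*

*Proof.* Suppose first that a sequence $c_j\in\mathcal C_0$ converges setwise to $p$. Put $t_j=1\{c_j>p\}$. By uniform integrability, $c_jt_j$ and $pt_j$ converge setwise along a subsequence. Since $\int(c_j-p)t_j\,d\nu>\eta_0/2$, the conclusion follows.

Suppose now that there is no such sequence. We claim that there are $\eta>0$, a net $c_\alpha\to p$ in $\mathcal C$ and sets $D_\alpha$ with $\nu(D_\alpha)\to0$ and $c_\alpha(D_\alpha)\ge\eta$. Otherwise, for each $l$ there are a setwise neighborhood $W_l$ of $p$ and $\delta_l>0$ such that $c(D)<1/l$ whenever $c\in\mathcal C\cap W_l$ and $\nu(D)<\delta_l$. We could then choose $c_j\in\mathcal C_0\cap W_1\cap\cdots\cap W_j$ converging to $p$ on a countable generating algebra. This sequence would be uniformly integrable, and hence setwise convergent, a contradiction.

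Along a subnet, $c_\alpha1_{D_\alpha}$ converges weak-star in the dual of $L_\infty(\nu)$. The limit lies between $0$ and $p$, so it is given by a function $\sigma$ with $0\le\sigma\le p$ and $\int\sigma\,d\nu\ge\eta$. For indices $\alpha_1,\ldots,\alpha_N$, put

$$c=\frac1N\sum_ic_{\alpha_i},\qquad t=1_{\bigcup_iD_{\alpha_i}},\qquad v=\frac1N\sum_ic_{\alpha_i}1_{D_{\alpha_i}}.$$

Take limits successively in $\alpha_N,\alpha_{N-1},\ldots,\alpha_1$. We have

$$\|pt\|\le\sum_ip(D_{\alpha_i}),\qquad\|ct-v\|\le\sum_{i\ne j}c_{\alpha_i}(D_{\alpha_j}).$$

Both bounds have iterated limit zero. Indeed, for $j>i$ the limit of $c_{\alpha_i}(D_{\alpha_j})$ in $\alpha_j$ is zero. For $j<i$ its limit in $\alpha_i$ is $p(D_{\alpha_j})$, which then tends to zero.

A $k$-fold tensor product of copies of $c$ and $v$ is an average of $N^k$ terms of norm at most one. At most a fraction $k^2/N$ of them repeat an index. Each other term has as its iterated setwise limit the corresponding product of copies of $p$ and $\sigma$, because only one factor moves at a time.

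Thus, by choosing $N$ large and then $\alpha_1,\alpha_2,\ldots,\alpha_N$ in turn, we can meet any finitely many of the required approximations to any accuracy. This gives the net, with $\tau=0$. □

*Proof of Theorem 2.3.* Assume (iii). The density $\pi_0$ is a mixture of rows of $f_0$, so it belongs to $\mathcal C$. Also $m_n\in\mathcal C$. Hence (2.2) improves to $\|m_n-\pi_0\|\simeq0$. With $h_\theta=P_f\psi-P_0\psi$, Lemma 2.1(ii) and Theorem 2.1(a) give

$$\pi_0h_\theta\simeq m_nh_\theta\simeq\mathbb P_nh_\theta\simeq0.$$

This proves (i) in the stated stronger form. For an i.i.d. model, $m_n$ is the sampling density, and (ii) follows as well.

Now let the two topologies differ at $p\in\mathcal C$. The net of Lemma 2.3 satisfies $c^{\otimes k}\to p^{\otimes k}$ setwise for all $k$, and $\liminf\|c-p\|\ge\int(\sigma-\tau)\,d\nu>0$. By Lemma 2.2, (ii) fails.

To refute (i), choose distinct $a,b\in\mathcal C$ and put

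$$p_0=\tfrac12p+\tfrac14(a+b),\qquad\mathcal C'=\tfrac12\mathcal C+\tfrac14(a+b),\qquad d=\tfrac1{12}(a-b).$$

Let the truth be i.i.d. with density $p_0$. Lemma 2.3 applies to $\mathcal C'$ at $p_0$. It gives a net $(m,t)$, $m\in\mathcal C'$, with $(m,mt,p_0t)\to(p_0,\sigma,\tau)$ multiplicatively. With the convention $0/0=0$, define

$$s=t-\sigma/p_0,\qquad f(y|x)=m(y)+s(x)d(y).$$

Since $|s|\le1$, each row is a convex combination of $a$, $b$ and another member of $\mathcal C$. So $f\in\mathcal F(\mathcal C)$. Moreover $|d|\le\min(m,p_0)/3$, and hence $f(y|x)\ge\frac23m(y)$.

We have $ms=mt-(\sigma/p_0)m$ and $ds=(d/p_0)(p_0t-\sigma)$. Therefore $(m,d,ms,ds)$ converges multiplicatively, and the limit of $ms$ is zero. Expand

$$U(x_1,\ldots,x_n)=m(x_1)\prod_{i=2}^n\{m(x_i)+s(x_{i-1})d(x_i)\}$$

into tensor products of these four functions. Every term except $m^{\otimes n}$ contains the factor $ms$: look at the first $i$ for which $s(x_{i-1})d(x_i)$ is chosen. Hence $U\to p_0^{\otimes n}$ setwise.

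If $q=p_0$, then $p_\theta^n\ge\frac23\,p_0\otimes U$. If $q$ is the stationary density of $f$, which exists by Doeblin's condition, then $q\ge\frac23m$ and $p_\theta^n\ge\frac49\,m\otimes U$. In either case Lemma 2.2 applies to every tail of the net. On the other hand,

$$\int f(\cdot|x)p_0(x)\,d\nu(x)=m+\Big(\int p_0s\,d\nu\Big)d\ \longrightarrow\ p_0-\Big(\int(\sigma-\tau)\,d\nu\Big)d$$

setwise, and the limit differs from $p_0$. Choose a bounded continuous $\psi$ with $\int\psi d\,d\nu\ne0$. A tail of the net then lies in the set in (1.2) for some $\epsilon>0$, and its posterior probability can be made to tend to one. □

Reversibility changes the answer. Call a prior *reversible* if there is a finite measurable function $M$ on $S$ such that every $\theta$ in the model admits a density $\pi_f$ with

$$\pi_f(x)f(y|x)=\pi_f(y)f(x|y),\qquad q\le M\pi_f\qquad\text{almost everywhere}. \tag{2.5}$$

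The stationary likelihood corresponds to $M=1$. Consider the following condition, which says that setwise convergence in $\mathcal C$ entails contiguity.

**(C)** For every $p\in\mathcal C$ and $\eta>0$, there are a setwise neighborhood $W$ of $p$ and $\delta>0$ such that $c\in\mathcal C\cap W$ and $c(B)<\delta$ imply $p(B)<\eta$.

**Theorem 2.4.** *Let $\mathcal C$ be an $L_1$-closed convex set of densities, and let $\psi(x,y)$ be bounded and measurable.*

(a) *Every reversible prior with the Kullback-Leibler property satisfies $\mathbb P_n|P_f\psi-P_0\psi|\simeq0$.*

(b) *If, in addition, $f_0$ and all $f$ in the model belong to $\mathcal F(\mathcal C)$ and* (C) *holds, then $\pi_0|P_f\psi-P_0\psi|\simeq0$.*

(c) *If $\mathcal C$ is uniformly integrable and* (C) *fails, then for some i.i.d. truth in $\mathcal C$ there is a reversible prior with $f\in\mathcal F(\mathcal C)$ and $q=\pi_f$ that has the Kullback-Leibler property and is not weakly consistent.*

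**Remark 2.4.** The absolute value is inside the integral in (a) and (b). Part (b) is thus the $\pi_0$-version of the operator consistency that the papers cited in Section 1 derive from equicontinuity in $x$. The reason is that, under reversibility, $X_{i-1}$ and $X_{i+1}$ are two independent draws from the same row $f(\cdot|X_i)$.

*Proof of Theorem 2.4.* (a) Put

$$\xi(x,y)=\psi(x,y)-P_0\psi(x),\qquad u=P_f\xi=P_f\psi-P_0\psi,\qquad\xi_i^\pm=\xi(X_i,X_{i\pm1}).$$

Let $Z_n=n^{-1}\sum_{i=1}^{n-1}\{\xi_i^-\xi_i^+-u(X_i)^2\}$, and write

$$\xi_i^-\xi_i^+-u(X_i)^2=\xi_i^-\{\xi_i^+-u(X_i)\}+u(X_i)\{\xi_i^--u(X_i)\}.$$

Under $(\pi_f,f)$, the first terms on the right are bounded martingale differences. So are the second terms when time is reversed, since the reversed process has the same law. By Azuma's inequality, $|Z_n|>\epsilon$ has probability at most $4e^{-\beta n}$ for large $n$, where $\beta>0$ depends only on $\epsilon$ and $\sup|\psi|$. By (2.5), for every integer $H$,

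$$\Pr\nolimits_\theta(|Z_n|>\epsilon,\ M(X_0)\le H)\le4He^{-\beta n}.$$

Apply Lemma 2.1(i) to $Z_n1\{M(X_0)\le H\}$ for each $H$. It follows that $Z_n\simeq0$.

Since $P_0\xi=0$, the ergodic theorem gives $n^{-1}\sum_i\xi_i^-\xi_i^+\to\mathrm E_*(\xi_1^-\xi_1^+)=0$ a.s. Hence $\mathbb P_nu^2\simeq0$, which proves (a).

(b) By (a) and Lemma 2.1(ii), $m_n|u|\simeq0$. Given $\eta>0$, take $W$ and $\delta$ from (C) with $p=\pi_0$. Outside a set of exponentially small posterior probability, $m_n\in\mathcal C\cap W$ by (2.2), and $m_n(|u|>\eta)<\delta$. There $\pi_0(|u|>\eta)<\eta$. As $u$ is uniformly bounded, (b) follows.

(c) The setwise topology on $\mathcal C$ is metrizable. So there are a sequence $c_j\to p$ in $\mathcal C$ and sets $B_j$ with $c_j(B_j)\to0$ and $p(B_j)\ge\eta>0$. Let the truth be i.i.d. with density $p$. Choose $b\in\mathcal C\setminus\{p\}$ and put $a=(p+b)/2$. Choose $\epsilon_j\in(0,1/2)$ with $\epsilon_j\to0$ and $c_j(B_j)/\epsilon_j\to0$. Define

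$$q_j=(1-\epsilon_j)c_j+\epsilon_ja,\qquad v_j=\epsilon_ja/q_j,\qquad f_j(\cdot|x)=(1-v_j(x))c_j+v_j(x)a.$$

The rows lie in $\mathcal C$. The product

$$q_j(x)f_j(y|x)=(1-\epsilon_j)c_j(x)c_j(y)+\epsilon_ja(x)a(y)$$

is symmetric, so $(q_j,f_j)$ is stationary and reversible. Since $\int c_jv_j\,d\nu\le2\epsilon_j$, a step-by-step comparison gives

$$\|p^n_{(q_j,f_j)}-c_j^{\otimes(n+1)}\|\le(4n+2)\epsilon_j.$$

Thus $p^n_{(q_j,f_j)}\to p_*^n$ setwise, and Lemma 2.2 applies to every tail of the sequence.

As $p\le2a$, we have $\int_{B_j}p(1-v_j)\,d\nu\le2c_j(B_j)/\epsilon_j\to0$. Hence $\liminf\int pv_j\,d\nu\ge\eta$. Finally,

$$\int f_j(\cdot|x)p(x)\,d\nu(x)=c_j+\Big(\int pv_j\,d\nu\Big)(a-c_j).$$

For a bounded continuous $\psi$ with $\int\psi(a-p)\,d\nu=1$, the difference in (1.2) has lower limit at least $\eta$ along $f_j$. This proves (c). □

Part (a) also leads to strong consistency, with no convexity assumption. Let $\Delta_f(x)=\|f(\cdot|x)-f_0(\cdot|x)\|$.

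**Corollary 2.1 (Strong consistency).** *Let $\mathcal U$ be a set of densities within which convergence in distribution implies $L_1$ convergence. If $f_0\in\mathcal F(\mathcal U)$, every reversible prior with $f\in\mathcal F(\mathcal U)$ and the Kullback-Leibler property satisfies $\pi_0\Delta_f\simeq0$.*

*Proof.* Let $\psi_1,\psi_2,\ldots$ be a convergence determining family of continuous functions bounded by one, and put $\rho(a,b)=\sum_l2^{-l}|a\psi_l-b\psi_l|$. Write $\rho_f(x)=\rho(f(\cdot|x),f_0(\cdot|x))$. By Theorem 2.4(a), $\mathbb P_n\rho_f\simeq0$. Let

$$\omega_\delta(x)=\sup\{\|c-f_0(\cdot|x)\|:c\in\mathcal U,\ \rho(c,f_0(\cdot|x))<\delta\}.$$

This function is measurable, since a countable $L_1$-dense subset of $\mathcal U$ gives the same supremum. It decreases to zero as $\delta\downarrow0$. From $\Delta_f\le\omega_\delta+2\rho_f/\delta$ and $\mathbb P_n\omega_\delta\to\pi_0\omega_\delta$, we obtain $\mathbb P_n\Delta_f\simeq0$.

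It remains to replace $\mathbb P_n$ by $\pi_0$. (For a frequentist estimator, Sart (2014) makes the corresponding passage under mixing conditions.) Put $h_l=P_0^l\Delta_f\in[0,2]$. Lemma 2.1(ii) gives $\mathbb P_nP_fh_l\simeq\mathbb P_nh_l$, and $|P_fh_l-h_{l+1}|\le2\Delta_f$. By induction, $\mathbb P_nh_l\simeq0$ for every $l$.

Let $f_0^{(l)}$ be the $l$-step transition density, and put $\beta_L(x)=\|L^{-1}\sum_{l=1}^Lf_0^{(l)}(\cdot|x)-\pi_0\|$. Then

$$\pi_0\Delta_f\le L^{-1}\sum_{l=1}^L\mathbb P_nh_l+2\,\mathbb P_n\beta_L,$$

so it suffices to show that $\pi_0\beta_L\to0$. For $\pi_0$-almost every $x$, the row $c=f_0(\cdot|x)$ satisfies $c\ll\pi_0$. For the two-sided stationary process,

$$f_0^{(l+1)}(y|x)/\pi_0(y)=\mathrm E_*[(c/\pi_0)(X_{-l})\,|\,X_0=y].$$

The mean ergodic theorem gives $\beta_L(x)\to0$, and dominated convergence completes the proof. □

## 3 Applications

**Example 3.1.** On $S=\mathbb R^d$, let $\mathcal C$ consist of the Lebesgue densities with $\|c(\cdot+z)-c\|\le\omega(|z|)$ for all $z$, where $\omega(0+)=0$. This set is closed and convex. If $\varphi_\sigma$ is the normal kernel, then $\|c*\varphi_\sigma-c\|\to0$ uniformly over $\mathcal C$ as $\sigma\to0$. If $c_j\to p$ in distribution, then $c_j*\varphi_\sigma\to p*\varphi_\sigma$ pointwise, and hence in $L_1$. So condition (iii) of Theorem 2.3 holds.

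In particular, consider the mixtures

$$f(y|x)=\int N(y;\mu,\Sigma)\,dG_x(\mu,\Sigma),$$

with the eigenvalues of $\Sigma$ bounded below by a fixed positive constant. At an ergodic truth of this form, every prior on $x\mapsto G_x$ with the Kullback-Leibler property is weakly consistent. The locations may be unbounded, and $G_x$ may be discontinuous in $x$.

Condition (iii) also holds for the set of all densities on a countable state space, by Scheffé's lemma. There the Kullback-Leibler property is always enough.

**Example 3.2.** Consider the autoregression $f(y|x)=e(y-\mu(x))$ on $\mathbb R$, with an arbitrary known error density $e$, a known initial density and a measurable function $\mu$. The rows lie in a set of the kind in Example 3.1. Choose $t_0>0$ such that the characteristic function satisfies $|\hat e|\ge1/2$ on $[-t_0,t_0]$, and put

$$\psi(x,y)=\frac1{2t_0}\int_{-t_0}^{t_0}\frac{\exp\{it(y-\mu_0(x))\}}{\hat e(t)}\,dt.$$

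This function is real and bounded. We have $P_0\psi=1$ and $P_f\psi=(\sin z)/z$, where $z=t_0(\mu-\mu_0)$. Under the Kullback-Leibler property, Theorem 2.3 gives $\pi_0(1-(\sin z)/z)\simeq0$. Hence $\pi_0(|\mu-\mu_0|>\delta)\simeq0$ for every $\delta>0$, and $\pi_0\Delta_f\simeq0$.

For standard normal errors, $K(f)=\frac12\int(\mu-\mu_0)^2\pi_0\,d\nu$. Strong consistency at an ergodic truth therefore holds whenever $\mu_0$ is in the $L_2(\pi_0)$-support of the prior. The boundedness and entropy conditions under which Ghosal and van der Vaart (2007) and Xing (2008) obtain rates are not needed for consistency.

**Example 3.3.** Let $S=[0,1]$, and let $r_j$ be the Rademacher functions, which tend to zero setwise.

The set $\mathcal C=\{c:1-\delta\le c\le1+\delta\}$, $0<\delta<1$, contains the densities $1+\delta r_j$ and so violates (iii). The Kullback-Leibler property does not imply weak consistency here, however small $\delta$ is. Uniform ergodicity and two-sided bounds on $f$ are therefore no substitute for compactness.

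However, (C) holds for $\{c:c\ge\ell\}$ whenever $\ell$ is a fixed positive function, because $c(B)\ge\int_B\ell\,d\nu$. For reversible $f$ with such rows, $\pi_f\ge\ell$, so (2.5) also holds with a known initial density. Theorem 2.4(b) thus applies to every prior with the Kullback-Leibler property on reversible transition densities bounded below by $\ell$, when the truth obeys the same bound.

Finally, $\{c:c\le2\}$ contains the densities $1+r_j$ and violates (C). In that model, even stationary reversible priors can fail.

**Example 3.4.** Let $\mathcal U$ be the set of unimodal densities on $\mathbb R$, and suppose that $c_j\to p$ in distribution within $\mathcal U$. Along a subsequence, the modes converge in $[-\infty,\infty]$. On compact intervals on either side of the limit, the distribution functions are eventually convex or concave, so their derivatives converge almost everywhere. Scheffé's lemma gives $L_1$ convergence. By Corollary 2.1, for stationary reversible processes with unimodal rows, the Kullback-Leibler property alone gives consistency in the $\pi_0$-integrated $L_1$ distance.

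Reversibility cannot be omitted. On $[0,1]$, let the truth be i.i.d. uniform, and take

$$f_j(y|x)=1+r_j(x)(y-\tfrac12),\qquad q=1.$$

These processes are stationary and have linear rows. In the expansion of $p^n_{(1,f_j)}$, every nonconstant term contains a factor $r_j(x_i)$ or $r_j(x_i)(x_i-\frac12)$. Hence $p^n_{(1,f_j)}\to1$ setwise. Lemma 2.2, with $b(y)=y+\frac12$, gives a prior on stationary processes with linear rows that has the Kullback-Leibler property and whose posterior concentrates on $\{f_j\}$. But $|P_{f_j}\psi-P_0\psi|\equiv1/12$ for $\psi(y)=y$, so the conclusions of Theorem 2.4(a), (b) and Corollary 2.1 all fail.
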